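\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\Err}{\mathcal E}
\newcommand{\Was}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title[Weak PINNs for correlation measures]{Weak PINNs for Correlation Measures of One-Dimensional Conservation Laws:\\ The Closure Error under a Single Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the correlation measures of one-dimensional conservation laws with random data, which have been proposed as an application of weak PINNs. Their equations form an infinite hierarchy. A loss can only contain its first $k$ levels, and these are not closed. For a scalar law with uniformly convex flux and arbitrary uniformly bounded, compactly supported random data, we prove that these levels, diagonal continuity and local inequalities for one uniformly convex entropy determine each correlation function of fixed order up to $O(\sqrt{\log k/k})$ in a negative Sobolev norm. This follows from an a posteriori estimate for a convex dual norm loss, with constants independent of $k$. The exponent $1/2$ is optimal: for the Burgers equation we construct exact solutions of the first $k$ levels whose mean is wrong by $c/(\sqrt k\log k)$, although the initial $k$-point marginal determines the true mean up to $O((\log k)^3/k)$. For strictly hyperbolic systems with genuinely nonlinear or linearly degenerate fields and a strictly convex entropy, we prove convergence, without a rate, under a small variation constraint.
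\end{abstract}
\maketitle

\section{Introduction}

Weak physics informed neural networks (wPINNs) approximate discontinuous solutions of conservation laws by minimizing dual norms of residuals \cite{DMM}. Chaumet and Giesselmann \cite{CG} changed the method in two ways. They compute the dual norm by maximizing a concave functional, and they replace the Kruzhkov entropies by a single entropy, so that the loss makes sense for systems. They also note that neural networks cannot compete with mesh-based schemes in low dimensions. The application they name for the method is the computation of the correlation measures of statistical solutions \cite{FLM}.

This application meets an obstacle before any network is trained. The $k$-point correlation marginal is the joint law of $u(t,x_1),\dots,u(t,x_k)$. Its multilinear moments satisfy linear equations in $k$ space dimensions, but these contain other moments as well, and shocks prevent one from writing equations for those. This is the closure problem of turbulence theory. A loss has to stop at some level $k$, and it is not clear that even a vanishing loss then says anything about the true statistics.

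Our first goal is to show that it does, and that no closure model is needed. We add to the moment equations a finite list of local inequalities built from one uniformly convex entropy. For scalar laws in one dimension with uniformly convex flux, \emph{every} diagonally continuous solution of the first $k$ levels has the correct correlation functions of any fixed order up to $C\sqrt{\log k/k}$, in a negative Sobolev norm. The marginals themselves converge at an algebraic rate. The random data only have to be uniformly bounded and compactly supported. We deduce this from an estimate of the error by a loss of the type used in \cite{CG}. The loss is convex in the unknown marginal, and the constants do not depend on the dimension $k$ (Theorem \ref{thm:upper}).

Our second goal is to find out whether this rate is the true one. For the Burgers equation we construct solutions of the first $k$ levels which have exactly the right initial value, and whose mean is wrong by $c/(\sqrt k\log k)$ (Theorem \ref{thm:lower}). Near each point $(t,x_1,\dots,x_k)$ they are the statistics of a genuine ensemble of entropy solutions. Hence neither further entropies nor any other universally valid local relation can exclude them. The error is not caused by missing information in the data, which determine the true mean up to $C(\log k)^3/k$ (Proposition \ref{prop:static}). It is produced by the truncated dynamics.

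Our last goal concerns systems, which are the reason for working with one entropy. In the standard setting of the small $BV$ theory, and with a small variation constraint on the unknown marginal, we prove that the truncated hierarchy converges to the true statistics (Theorem \ref{thm:systems}). Here we obtain no rate.

Section \ref{sec:background} reviews related work. In Section \ref{sec:setting} we define the truncated hierarchy and the loss. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:systems} treats systems. Appendix \ref{apx} estimates the information contained in the initial marginal.

\section{Background on Correlation Hierarchies}\label{sec:background}

Hierarchies of multi-point statistics are classical in turbulence; see \cite{Lun}, the monograph \cite{VF} for viscous flows, and \cite{EV,Cag} for equations with shocks. For convex scalar laws there is an exact closure for certain Markov data \cite{MS,KR}. It relies on the structure of the initial law.

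Fjordholm, Lanthaler and Mishra \cite{FLM} identified probability measures on $L^p$ with infinite hierarchies of correlation marginals and derived the moment equations used below. For scalar laws they proved uniqueness under a condition which asks that every convex decomposition of the initial law extend to a decomposition of the solution into entropy admissible parts. A condition of the same type gives weak-strong uniqueness for systems \cite{FLMW}. Such conditions concern the whole measure on function space and are not residuals of a $k$-point marginal. The convergent algorithms in \cite{FLMW} sample individual solutions. The moment method of \cite{MWHL} works with one-point Young measures, and the neural network error estimates of \cite{DMM,CLL} concern deterministic data and Kruzhkov entropies. We know of no published rate for the truncated hierarchy in the presence of shocks.

For individual solutions of convex scalar laws, one entropy suffices by theorems of Panov \cite{Pan} and De Lellis, Otto and Westdickenberg \cite{DOW}; see \cite{LO} for a quantitative version. As in \cite{DOW}, we pass to the primitive and use an inequality of Tartar \cite{Tar}. We combine it with the exponential averages of Lax \cite{Lax} and with relative entropy \cite{Daf}. The new difficulty is that a $k$-point marginal need not come from any random function, so there are no individual solutions to which these theorems could be applied. We work with samples instead, in the spirit of finite de Finetti theorems \cite{DF}. Lemma \ref{lem:structure} is an averaged form of the interaction estimate in \cite{GP}. The lower bound uses a signed measure carried by perfect squares. This device comes from the approximation of the Boolean OR function by polynomials \cite{NS,Spa}.

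\section{The Truncated Hierarchy and its Loss}\label{sec:setting}

\subsection{Scalar Conservation Laws with Random Data}
We consider
\begin{equation}\label{eq:claw}
u_t+f(u)_x=0\qquad\text{in }(0,T)\times\R
\end{equation}
with values in $U=[-1,1]$. We assume $f,\eta\in C^2(U)$ with $f''>0$ and $\eta''>0$, let $q'=f'\eta'$, and normalize $f(0)=\eta(0)=q(0)=0$. Let $S_t$ be the entropy solution operator and $D=[0,1]$. An \emph{initial law} is a Borel probability measure $\bar\mu$ on $L^1(\R;U)$ such that, almost surely, $S_tu_0$ vanishes outside $D$ for $0\le t\le T$.

The primitive $W(t,z)=\int_{-\infty}^zS_tu_0\dd x$ is given by the Hopf--Lax formula \cite{Lax,Daf},
\begin{equation}\label{eq:HL}
W(t,z)=\min_{y\in\R}\Big\{W(0,y)+tL\Big(\frac{z-y}t\Big)\Big\},\qquad L(\lambda)=\max_{\xi\in U}\,(\lambda\xi-f(\xi)).
\end{equation}
Restricting the Legendre transform to $U$ does not change the minimum, because $W(0,\cdot)$ is $1$-Lipschitz. We use the relative quantities
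\[
g(\xi|\zeta)=g(\xi)-g(\zeta)-g'(\zeta)(\xi-\zeta)\ \ (g=f,\eta),\qquad
q(\xi;\zeta)=q(\xi)-q(\zeta)-\eta'(\zeta)(f(\xi)-f(\zeta)).
\]
Then $f(\xi|\zeta)$ and $\eta(\xi|\zeta)$ are comparable to $|\xi-\zeta|^2$, and $|q(\xi;\zeta)|\le C\eta(\xi|\zeta)$. With $[g]=g(\xi)-g(\zeta)$, Tartar's inequality reads
\begin{equation}\label{eq:tartar}
\begin{aligned}
(\xi-\zeta)q(\xi;\zeta)-[f]\,\eta(\xi|\zeta)&=(\xi-\zeta)[q]-[f][\eta]\\
&=\frac12\int_\zeta^\xi\!\!\int_\zeta^\xi(f'(a)-f'(b))(\eta'(a)-\eta'(b))\dd a\dd b\ge c|\xi-\zeta|^4 .
\end{aligned}
\end{equation}
Constants $C,c>0$ depend only on $f$, $\eta$, $T$ and the order $m$ of the statistics under consideration.

\subsection{Correlation Marginals}
\begin{definition}[Candidate]
A \emph{$k$-point marginal} is a weak-$*$ measurable map $x\mapsto\nu_x$ from $\R^k$ to the probability measures on $U^k$ which has the following properties almost everywhere.
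\begin{enumerate}
\item It is invariant under simultaneous permutations of the $x_i$ and the $\xi_i$.
\item It is \emph{consistent}: the law $\nu^j$ of $(\xi_1,\dots,\xi_j)$ depends only on $x_1,\dots,x_j$.
\item $\nu^1_x=\delta_0$ for $x\notin D$.
\end{enumerate}
A \emph{candidate of order $k\ge2$} is a jointly measurable family $(\nu_t)_{t\in[0,T]}$ of $k$-point marginals whose correlation functions $\langle\xi_1\cdots\xi_j\rangle$, $j\le k$, are weak-$*$ continuous in $t$. Here $\langle g\rangle=\int g\dd\nu_{t,x}$.
\end{definition}

Let $\rho_r=\frac1{2r}1_{[-r,r]}$. The first order structure function of a candidate is
\[
\omega_t(r)=\iint_{\R^2}\rho_r(x_1-x_2)\langle|\xi_1-\xi_2|\rangle\dd x_1\dd x_2,\qquad\omega(r)=\int_0^T\omega_t(r)\dd t .
\]

\begin{definition}[Truncated Hierarchy]\label{def:sol}
A candidate is a \emph{solution of order $k$} if it is diagonally continuous, that is $\omega(r)\to0$ as $r\to0$, and if in the sense of distributions
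\begin{gather}
\partial_t\langle\xi_1\cdots\xi_j\rangle+\sum_{i\le j}\partial_{x_i}\langle\xi_1\cdots f(\xi_i)\cdots\xi_j\rangle=0\qquad(j\le k),\label{eq:M}\\
\partial_t\langle\eta(\xi_k)P_\sigma\rangle+\partial_{x_k}\langle q(\xi_k)P_\sigma\rangle+\sum_{i<k}\partial_{x_i}\langle\eta(\xi_k)f(\xi_i)\partial_{\xi_i}P_\sigma\rangle\le0\label{eq:E}
\end{gather}
for all $\sigma\in\{\pm1\}^{k-1}$, where $P_\sigma=\prod_{i<k}(1+\sigma_i\xi_i)$.
\end{definition}

Diagonal continuity and \eqref{eq:M} are taken from \cite{FLM}. Inequality \eqref{eq:E} is the entropy inequality at $x_k$, multiplied by nonnegative conserved densities at the other points. Summing over signs gives the same inequality at lower orders. We write $\nu^*_{t,x}$ for the law of $(S_tu_0(x_i))_{i\le k}$ under $\bar\mu$. Mollification in space and the product rule show that $\nu^*$ is a solution of order $k$.

For $m\le k$ we measure the error of a candidate by
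\begin{align*}
\Err_m(t)&=\sup_{z\in D^m}\Big|\int_{[0,z_1]\times\dots\times[0,z_m]}\int\xi_1\cdots\xi_m\dd(\nu^m_{t,x}-\nu^{*,m}_{t,x})\dd x\Big|,\\
\Was_m(t)&=\int_{D^m}d_W(\nu^m_{t,x},\nu^{*,m}_{t,x})\dd x,
\end{align*}
where $d_W$ is the Wasserstein distance with cost $\frac1m\sum_i|\xi_i-\xi_i'|$. Thus $\Err_1$ is the error of the mean in $W^{-1,\infty}$.

\subsection{Loss Definition}
Fix $t$. Draw $x_1,\dots,x_{k-1}$ independently and uniformly from $D$. Then draw the values $\xi_i$ from $\nu^{k-1}_{t,x}$, and finally independent signs $\sigma_i\in\{\pm1\}$ with means $\xi_i$. We call $X=(x_i,\sigma_i)_i$ the \emph{sample} and write $\E_t$ for the expectation.

If an expression involves further points $y,y',\ldots\in\R$, we denote the values at these points by $u(y),u(y'),\ldots$ and draw them jointly with those $\xi_i$ that occur. Integrals over further points are always taken outside the expectation. By consistency, this is unambiguous as long as at most $k$ points occur. We do not assume that a random function $u$ exists.

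For a function $g$ of the sample, let $A_ig$ and $\Delta_ig$ be half the sum and half the difference of $g|_{\sigma_i=1}$ and $g|_{\sigma_i=-1}$. Put
\[
\D g=\partial_tg+\sum_if(\xi_i)\,\partial_{x_i}\Delta_ig .
\]
A \emph{test triple} $H=(\alpha,\beta,\gamma)$ consists of Lipschitz functions $\alpha(t,X)$, $\beta(t,X,y)$ and $\gamma(t,X,y)\ge0$, with $y\in D$, which vanish at $t=0$ and $t=T$. Writing $u=u(y)$ and $|g|_1^2=g^2+k\sum_i(\partial_{x_i}g)^2$, we set
\begin{align*}
\G H&=\D\alpha+\int_D\big(u\,\D\beta+f(u)\beta_y+\eta(u)\D\gamma+q(u)\gamma_y\big)\dd y,\\
\|H\|^2&=\int_0^T\E_t\Big[|\alpha|_1^2+\int_D\big(|\beta|_1^2+|\gamma|_1^2+\beta_y^2+\gamma_y^2\big)\dd y\Big]\dd t .
\end{align*}

\begin{definition}[Loss]
For $r>0$, the loss of a candidate is
\[
\Loss_r=r^{-2}\Loss_{\rm int}+\omega(r)^2+\Was_k(0)^2,\qquad
\Loss_{\rm int}=\sup_H\Big\{-\int_0^T\E_t\,\G H\dd t-\frac12\|H\|^2\Big\}.
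\]
\end{definition}

As in \cite{CG}, the dual norm is computed by a concave maximization. We test the entropy residual with nonnegative functions, which is a weaker penalty than testing its positive part. Since $\Loss_{\rm int}$ is a supremum of linear functions of $\nu$, the loss is convex in $\nu$. Scaling $H$ gives
\begin{equation}\label{eq:dual}
-\int_0^T\E_t\,\G H\dd t\le\sqrt{2\Loss_{\rm int}}\,\|H\|.
\end{equation}
A solution of order $k$ has $\Loss_{\rm int}=0$. Indeed, the signs have conditional probabilities $2^{1-k}P_\sigma$, so the left side of \eqref{eq:dual} is a sum of weak forms of \eqref{eq:M} and \eqref{eq:E}. Cutting off the test functions outside $D$ produces no terms, because the flux in direction $x_i$ vanishes for $x_i\notin D$.

\section{Estimating the Closure Error}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $f,\eta$ be as above, let $\bar\mu$ be any initial law, and let $m\le k$.
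\begin{enumerate}
\item[(a)] For every candidate of order $k$ and all $0<r\le\delta\le\frac12$,
\[
\sup_{t\le T}\Err_m(t)\le C\varepsilon,\qquad\varepsilon:=\delta\log\frac1\delta+\frac1{k\delta}+\frac{\sqrt{\Loss_r}}{\delta^2}.
\]
\item[(b)] For every solution of order $k$ with $\nu_0=\nu_0^*$,
\[
\sup_{t\le T}\Err_m(t)\le C\Big(\frac{\log k}k\Big)^{1/2},\qquad\int_0^T\Was_m(t)\dd t\le C\Big(\frac{\log k}k\Big)^{1/10}.
\]
\end{enumerate}
The constant $C$ depends only on $f,\eta,T,m$.
\end{theorem}

The proof predicts the primitive at a later time by applying a smoothed Hopf--Lax formula to the sample. The moment equations bound the drift of this prediction by a weighted relative entropy $Y$. The entropy inequality gives a Riccati inequality for $Y$, which forces $Y$ to be small.

We use only the first $n=\lfloor k/2\rfloor$ sample points and put $\theta=1/(n\delta)$. We may assume $\Loss_r<\infty$. We may also assume $\theta\le1$ and $k\ge2m+4$, since otherwise $\varepsilon\ge c$. Note that $\theta+n^{-1/2}\le C\varepsilon$. Integrals in $y$ are over $\R$.

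\subsection{A Sampled Hopf--Lax Formula}
Let $\rho=\rho_r$ and
\[
\widehat W_0(y)=\frac1n\sum_{i\le n}\sigma_i1_{\{x_i\le y\}},\qquad\widehat W=\rho*\widehat W_0,\qquad\hat u=\widehat W_y=\frac1n\sum_{i\le n}\sigma_i\rho(y-x_i).
\]
Fix $\tau\in[0,T]$ and $z\in\R$. For $t\le\tau$ put
\[
s=\tau+\delta-t,\qquad B(t,y)=-sL\Big(\frac{z-y}s\Big),\qquad v=B_y .
\]
Then $v$ is a compression wave with values in $U$, and
\begin{equation}\label{eq:fan}
B_t=-f(v),\qquad v_t+f'(v)v_y=0,\qquad|v_y|\le C/s,\qquad\big|B+|y-z|\big|\le Cs .
\end{equation}
We define
\[
\Phi=-\delta\log\Big(\frac1\delta\int\exp\frac{B-\widehat W}\delta\dd y\Big),\qquad p=\frac1\delta\exp\frac{\Phi+B-\widehat W}\delta,
\]
and
\[
e(y)=\eta(u(y)|v(t,y)),\qquad Y=\int pe\dd y .
\]
For each sample, $p$ is a probability density in $y$ with exponential decay. Differentiation gives
\begin{equation}\label{eq:der}
\begin{gathered}
\partial_t\Phi=\int pf(v)\dd y,\qquad\partial_{x_i}\Phi=-\frac{\sigma_i}n\int p\,\rho(y-x_i)\dd y,\qquad\delta p_y=-p(\hat u-v),\\
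\delta\,\partial_tp=p\,(\partial_t\Phi-f(v)),\qquad\delta\,\partial_{x_i}p=p\Big(\partial_{x_i}\Phi+\frac{\sigma_i}n\rho(y-x_i)\Big).
\end{gathered}
\end{equation}

Let $N(y)$ be the number of $i\le n$ with $x_i\in[y-\delta,y+2\delta]$. On $[y,y+\delta]$ the function $\widehat W-B$ varies by at most $\delta+N(y)/n$. Hence
\begin{equation}\label{eq:pbound}
p(y)\le\frac C\delta\exp(\theta N(y)),\qquad\E_t\exp(2\theta N(y))\le(1+C\delta\theta)^n\le C .
\end{equation}
This majorant of $p$ depends only on the positions in the sample.

For points $z_1,\dots,z_m$ we write $\Phi^j,p^j,v^j,Y^j$ for the corresponding objects. We fix $\psi\in C^2(\R^m)$ with
\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad|\nabla\psi|\le C,\qquad|\nabla^2\psi|\le C/\delta,
\end{equation}
and put $\psi_j=(\partial_j\psi)(\Phi^1,\dots,\Phi^m)$. For a weight $K$ we abbreviate
\[
\hat f[K]=\frac1n\sum_{i\le n}\rho(y-x_i)f(\xi_i)A_iK .
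\]
Since $\Delta_i(\sigma_ig)=A_ig$, formulas \eqref{eq:der} give
\begin{align}
\D\,\psi(\Phi^1,\dots,\Phi^m)&=-\sum_j\int\big(\hat f[p^j\psi_j]-f(v^j)p^j\psi_j\big)\dd y,\label{eq:Dpsi}\\
\delta\int e\,\D p\dd y&=\int\big(\hat f[pe]-f(v)pe\big)\dd y-\int\big(\hat f[pY]-f(v)pY\big)\dd y .\label{eq:Dp}
\end{align}
The following lemma replaces sampled quantities by point values.

\begin{lemma}\label{lem:replace}
Let $g=g(t,y,u(y))$ be measurable with $|g|\le C$. Let $(K,K^*)$ be one of the pairs $(gp\psi_j,\,p)$, $(gpe,\,pe)$ or $(gpY,\,pY)$. Then
\[
\Big|\E_t\int\big(\hat f[K]-f(u)K\big)\dd y\Big|+\Big|\E_t\int(\hat u-u)K\dd y\Big|\le C\theta\,\E_t\int K^*\dd y+C\frac{\omega_t(r)}\delta .
\]
\end{lemma}

\begin{proof}
At most $n+2\le k$ points occur. Estimates for $Y$ are applied to its integrand.

Changing $\sigma_i$ to any value in $\{-1,0,1\}$ changes each $\Phi^j$ by at most $2/n$, and $p$ by a factor between $\exp(-4\theta)$ and $\exp(4\theta)$. By \eqref{eq:psi}, it therefore changes $K$ by at most $C\theta K^*$, and $K^*$ by a bounded factor. Let $K_i,K_i^*,p_i$ be the values for $\sigma_i=0$. They do not involve the $i$-th sample point.

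Consider the $i$-th summand of $\hat f[K]$ or of $\hat uK$. Replacing $A_iK$ or $K$ by $K_i$ costs at most
\[
C\theta\,\E_t\int\rho(y-x_i)K_i^*\dd y\le C\theta\,\E_t\int K_i^*\dd y\le C\theta\,\E_t\int K^*\dd y .
\]
The first inequality holds because, by consistency, the law of the variables in $K_i^*$ does not depend on $x_i$. After this replacement, $\sigma_i$ may be replaced by its conditional mean $\xi_i$. With $a=f$ or $a={\rm id}$, the summand has become
\[
\iint\rho(y-x)\,\E_t\big[a(u(x))K_i\big]\dd x\dd y .
\]
The integral in $x$ extends over $\R$ because $a(0)=0$.

Now replace $a(u(x))$ by $a(u(y))$. We have $|K_i|\le Cp_i$. By the argument for \eqref{eq:pbound}, $p_i(y)$ is bounded by a function of the other positions whose mean is at most $C/\delta$. By consistency, these positions are independent of $(u(x),u(y))$. So this step costs at most $C\omega_t(r)/\delta$. Finally we replace $K_i$ by $K$ and average over $i$.
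\end{proof}

By \eqref{eq:der} and \eqref{eq:fan},
\[
\int pf'(v)(\hat u-v)\dd y=\delta\int p\,\partial_yf'(v)\dd y=O(\delta/s).
\]
Let $(F,F^*)$ be $(\psi_j,1)$ or $(Y,Y)$. Applying Lemma \ref{lem:replace} to $K=pF$ and to $K=f'(v)pF$, we obtain
\begin{equation}\label{eq:key}
\E_t\int\big(\hat f[pF]-f(v)pF\big)\dd y=\E_t\Big[F\int pf(u|v)\dd y\Big]+O\Big(\Big(\theta+\frac\delta s\Big)\E_tF^*+\frac{\omega_t(r)}\delta\Big).
\end{equation}

\subsection{The Entropy Estimate}
\begin{lemma}\label{lem:Y}
We have $\int_0^\tau\E_tY\dd t\le C\varepsilon$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\min\{t,\tau-t,n\delta^2\}$ on $[0,\tau]$, and $\chi=0$ afterwards. We use the test triple
\[
\alpha=\chi\int p\,\eta(0|v)\dd y,\qquad\beta=-\chi p\,\eta'(v),\qquad\gamma=\chi p .
\]
By \eqref{eq:der}, $n|\partial_{x_i}p|+|p_y|\le Cp/(r\delta)$. Together with \eqref{eq:fan} and \eqref{eq:pbound}, this gives $\|H\|\le C/(r\delta^2)$. So the right side of \eqref{eq:dual} is at most $C\varepsilon$.

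We add $0=\chi\int\partial_y\big(p\,(\eta'(v)f(v)-q(v))\big)\dd y$ to $\G H$ and use the equation for $v$. This yields the relative entropy identity
\[
\G H=\chi'Y+\chi\int\big(e\,\D p+q(u;v)p_y-\eta''(v)v_yf(u|v)p\big)\dd y .
\]
The last term in the integral is at most $Cpe/s$. For the other two we use \eqref{eq:der}, \eqref{eq:Dp}, Lemma \ref{lem:replace} with $K=pe$ and $K=pq(u;v)$, and \eqref{eq:key} with $F=Y$. We find
\begin{align*}
\delta\,\E_t\int\big(e\,\D p+q(u;v)p_y\big)\dd y
={}&\E_t\int p\,\big((f(u)-f(v))e-(u-v)q(u;v)\big)\dd y\\
&-\E_t\Big[Y\int pf(u|v)\dd y\Big]+O\Big(\Big(\theta+\frac\delta s\Big)\E_tY+\frac{\omega_t(r)}\delta\Big).
\end{align*}
The first term on the right is nonpositive by \eqref{eq:tartar}. The second is at most $-cQ$, where
\[
Q=\iint\E_t\big[p(y)e(y)\,p(y')e(y')\big]\dd y\dd y'\ge0 .
\]
Since $|\chi'|\le1$, $\chi\le s$ and $\chi\theta\le\delta$, we arrive at
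\begin{equation}\label{eq:riccati}
\E_t\,\G H\le C\,\E_tY-\frac{c\chi}\delta Q+C\frac{\omega_t(r)}{\delta^2}.
\end{equation}

For a genuine random function we would have $Q\ge(\E_tY)^2$. The unused half of the points provides a substitute. For $\lambda\ge0$, consistency and $\int p\dd y=1$ give
\begin{align*}
0&\le\int_{\R^n}\E_t\Big[\Big(\frac1n\sum_{l\le n}e(y_l)-\lambda\Big)^2\prod_{l\le n}p(y_l)\Big]\dd y_1\cdots\dd y_n\\
&=\frac{n-1}nQ+\frac1n\E_t\int pe^2\dd y-2\lambda\,\E_tY+\lambda^2 .
\end{align*}
Hence $Q\ge(2\lambda-C/n)\E_tY-\lambda^2$. As $\chi/(n\delta)\le1$, inequality \eqref{eq:riccati} becomes
\[
\E_t\,\G H\le\Big(C_1-\frac{2c\chi\lambda}\delta\Big)\E_tY+\frac{c\chi\lambda^2}\delta+C\frac{\omega_t(r)}{\delta^2}.
\]
For $\delta\le t\le\tau-\delta$ we choose $\lambda=(C_1+1)\delta/(2c\chi)$. For the remaining $t\le\tau$ we choose $\lambda=0$ and use $\E_tY\le C$. Then \eqref{eq:dual} gives
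\[
\int_0^\tau\E_tY\dd t\le C\varepsilon+C\delta+C\frac{\omega(r)}{\delta^2}+C\int_{\{\delta\le t\le\tau-\delta\}}\Big(\frac\delta t+\frac\delta{\tau-t}+\theta\Big)\dd t\le C\varepsilon .\qedhere
\]
\end{proof}

\subsection{Propagation of the Law}
\begin{proposition}\label{prop:law}
For every $1$-Lipschitz $\psi:\R^m\to\R$, all $z\in\R^m$ and all $\tau\le T$,
\[
\Big|\E_\tau\,\psi\big((\widehat W_0(z_j))_j\big)-\int\psi\big((W(\tau,z_j))_j\big)\dd\bar\mu\Big|\le C\varepsilon .
\]
\end{proposition}

\begin{proof}
After mollifying at scale $\delta$ and subtracting a constant, we may assume \eqref{eq:psi}. Let $\alpha=\psi(\Phi^1,\dots,\Phi^m)$. By \eqref{eq:Dpsi} and \eqref{eq:key},
\[
|\E_t\D\alpha|\le C\Big(\sum_j\E_tY^j+\theta+\frac\delta s+\frac{\omega_t(r)}\delta\Big).
\]
Moreover $|\alpha|\le C$ and $n|\partial_{x_i}\alpha|\le C/r$. We apply \eqref{eq:dual} to $(\pm\alpha,0,0)$, multiplied by cutoffs in time which increase to $1_{(0,\tau)}$. The function $t\mapsto\E_t\alpha(t)$ is continuous, so Lemma \ref{lem:Y} gives
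\begin{equation}\label{eq:drift}
|\E_\tau\alpha(\tau)-\E_0\alpha(0)|\le C\varepsilon .
\end{equation}

It remains to identify the two terms. The value $\Phi$ is a $1$-Lipschitz function of $\widehat W$ in the supremum norm. If $w$ is $1$-Lipschitz and $|w|\le1$, then $w-B$ is $2$-Lipschitz and $w-B\ge\min(w-B)+|y-z|-C$. Thus
\[
1\le\frac1\delta\int\exp\frac{\min(w-B)-(w-B)}\delta\dd y\le\frac C\delta,
\]
and consequently
\begin{equation}\label{eq:soft}
|\Phi-\min_y(w-B)|\le\|\widehat W-w\|_\infty+C\delta\log(1/\delta).
\end{equation}
We also use the Dvoretzky--Kiefer--Wolfowitz bound: the empirical distribution function of $n$ independent draws has expected uniform error at most $Cn^{-1/2}$.

Consider $t=\tau$, and let $\kappa$ be this uniform error for the positions $x_i$. For all choices of signs, $|\widehat W(y)-\widehat W(y')|\le|y-y'|+2\kappa$. Hence $w(y)=\inf_{y'}(\widehat W(y')+|y-y'|)$ is within $2\kappa$ of $\widehat W$. By \eqref{eq:fan} with $s=\delta$, we have $\min(w-B)=w(z)+O(\delta)$. Since $\E_\tau|\widehat W(z)-\widehat W_0(z)|\le2r$, estimate \eqref{eq:soft} gives $\E_\tau|\Phi^j-\widehat W_0(z_j)|\le C\varepsilon$.

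Consider $t=0$. Changing one sign changes $\alpha$ by at most $C/n$. So the conditional mean of $\alpha$ given $x$ and $\xi$ is $C/n$-Lipschitz in each $\xi_i$, and replacing $\nu_0$ by $\nu_0^*$ costs at most $C\Was_k(0)$. For $\nu^*_0$ the pairs $(x_i,\sigma_i)$ are independent given $u_0$, and $\widehat W_0$ has conditional mean $W(0,\cdot)$. Treating the two signs separately, we see that the mean of $\|\widehat W-W(0,\cdot)\|_\infty$ is at most $Cn^{-1/2}+r$. We apply \eqref{eq:soft} with $w=W(0,\cdot)$. By \eqref{eq:HL},
\[
\min(w-B)=W(\tau+\delta,z)=W(\tau,z)+O(\delta).
\]
The claim now follows from \eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Apply Proposition \ref{prop:law} to a Lipschitz function which equals the product of its arguments on $U^m$. In the expansion of $\E_\tau\prod_j\widehat W_0(z_j)$, each term with distinct indices is $n^{-m}$ times the integral of $\langle\xi_1\cdots\xi_m\rangle$ over $\prod_j[0,z_j]$. The other terms form a fraction of at most $m^2/n$.
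\end{proof}

\subsection{Convergence of the Marginals}
\begin{lemma}\label{lem:structure}
Every solution of order $k\ge2$ satisfies $\omega(h)\le Ch^{1/4}$ for $0<h\le1$.
\end{lemma}

\begin{proof}
For $r<h$, let $g$ be the compactly supported function with $g'=\rho_h-\rho_r$. Then $\|g\|_{L^1}\le2h$. Test \eqref{eq:E} at order two, for $\sigma=\pm1$, with $g^\pm(x_2-x_1)$ times a cutoff in time, and add the results. The term containing $|g|'\langle q(\xi_2)\rangle$ vanishes after integration in $x_1$. Letting the cutoff increase to $1_{(0,T)}$, we get
\[
\int_0^T\!\!\iint(\rho_r-\rho_h)(x_2-x_1)\,\langle\xi_1q(\xi_2)-f(\xi_1)\eta(\xi_2)\rangle\dd x\dd t\le Ch .
\]
Let $r\to0$. By diagonal continuity we may set $\xi_1=\xi_2$ in the term with $\rho_r$. By symmetry the left side then becomes
\[
\frac12\int_0^T\!\!\iint\rho_h(x_2-x_1)\,\big\langle(\xi_2-\xi_1)[q]-[f][\eta]\big\rangle\dd x\dd t .
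\]
We conclude with \eqref{eq:tartar} and H\"older's inequality.
\end{proof}

In particular $\Loss_r(\nu^*)\le C\sqrt r$, so the minimum of the loss tends to zero with $r$.

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
Here $\Loss_r=\omega(r)^2\to0$ as $r\to0$. We take $\delta=(k\log k)^{-1/2}$. Then part (a) and Proposition \ref{prop:law} hold with $\varepsilon=(\log k/k)^{1/2}$, which proves the first bound.

For the second bound let
\[
\hat u_h(y)=\frac{\widehat W_0(y+h)-\widehat W_0(y-h)}{2h}=\frac1n\sum_{i\le n}\sigma_i\rho_h(y-x_i).
\]
Write $\sigma_i=(\sigma_i-\xi_i)+(\xi_i-u(y))+u(y)$. The first terms are conditionally independent and centered, and the positions are independent. Therefore
\[
\int_D\E_t|\hat u_h(y)-u(y)|\dd y\le C(nh)^{-1/2}+\omega_t(h).
\]
By Proposition \ref{prop:law} with $2m$ points and Kantorovich--Rubinstein duality, the law of $(\hat u_h(y_j))_{j\le m}$ is within $C\varepsilon/h$ of the law of $(\rho_h*S_tu_0(y_j))_{j\le m}$. Lemma \ref{lem:structure}, applied to $\nu$ and to $\nu^*$, now gives
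\[
\int_0^T\Was_m\dd t\le C\big(h^{1/4}+(nh)^{-1/2}+\varepsilon/h\big).
\]
We choose $h=\varepsilon^{4/5}$.
\end{proof}

\section{Explaining the Limits of Local Closures}\label{sec:lower}

We call a candidate \emph{locally exact} if every point of $[0,T]\times\R^k$ has a neighborhood on which it coincides with the exact marginal of some initial law. A locally exact candidate satisfies every local identity or inequality which holds for all ensembles of entropy solutions.

\begin{theorem}\label{thm:lower}
Let $f(u)=u^2/2$ and $T=1/4$. For all sufficiently large $k$ there are a finitely supported initial law $\bar\mu$ and a locally exact solution $\nu$ of order $k$ with $\nu_0=\nu_0^*$, such that
\[
\Err_1(T)\ge\frac c{\sqrt k\,\log k}.
\]
\end{theorem}

We obtain $\nu$ from a signed measure on entropy solutions. Its signed part is invisible to $k$ points at time zero. During a time of order $1/k$ it is almost invisible, which preserves positivity. After that time, shocks have cancelled enough terms to leave a genuine ensemble with the wrong mean.

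In this section we translate $D$ to $[-\frac12,\frac12]$ and describe data by their primitives. Thus $S_tw(x)=\min_y\{w(y)+(x-y)^2/(2t)\}$. All primitives below are $1$-Lipschitz and supported in $[-\frac14,\frac14]$, so the solutions stay in $D$.

\subsection{An Ensemble with Two Competing Minima}
Fix a smooth even $w^0\ge0$, supported in $[-\frac1{16},\frac1{16}]$, with slope at most $\frac14$ and with $w^0=\frac1{100}$ on $[-\frac1{100},\frac1{100}]$. Fix a smooth function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$ and $0\le\vartheta'\le2$. Put $M=4k$, $d=1/(100M)$ and $t_0=d/8$. For $b\in\{\pm1\}^M$ define
\[
G_i(y)=\frac d{10}\Big(\vartheta\Big(\frac yd-i+1\Big)-\vartheta\Big(\frac{y-1/8}d-i+1\Big)\Big),\qquad w^b=w^0+\sum_{i\le M}b_iG_i,
\]
and let $w^{b,i}=w^b-b_iG_i$. For $|a|\le1$, the function $w^{b,i}+aG_i$ has slope at most $\frac14$ and second derivative bounded by $Ck$.

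Let $\Sigma=\sum_ib_i$. The function $w^0(y)+2y^2$ attains its minimum $m_0\le\frac1{128}$ at two points $\pm y_0$ with $\frac1{100}<y_0\le\frac1{16}$. The sum $\sum_ib_iG_i$ vanishes for $y\le0$ and equals $\Sigma/(1000M)$ on $[\frac1{100},\frac18]$. At all other points, $w^b+2y^2\ge\frac1{100}-\frac1{1000}>m_0$. Hence
\begin{equation}\label{eq:obs}
S_Tw^b(0)=m_0+\frac{\min\{0,\Sigma\}}{1000M}.
\end{equation}

\subsection{An Invisible Change of One Bit}
\begin{lemma}\label{lem:gadget}
For large $k$ and each $i\le M$ there is a finitely supported signed measure $\Gamma_i$ on Lipschitz functions $\zeta$, with total variation at most $Ck^{13}$, such that the following holds for every $b$. The functions $w^{b,i}+\zeta$ are $1$-Lipschitz and supported in $[-\frac14,\frac14]$, and
\begin{enumerate}
\item for almost all $x\in\R^k$, the image of $\Gamma_i$ under $\zeta\mapsto((w^{b,i}+\zeta)'(x_l))_{l\le k}$ is zero;
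\item for $t\ge t_0$, its image under $\zeta\mapsto S_t(w^{b,i}+\zeta)$ is $\delta_{S_t(w^{b,i}+G_i)}-\delta_{S_t(w^{b,i}-G_i)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=k+1$ and $N=K^2$. Let $\mathsf U_a$ be the uniform probability on the subsets of $\{1,\dots,N\}$ with $a$ elements, and let
\[
\Lambda=\binom{2K}K^{-1}\sum_{j=-K}^K(-1)^j\binom{2K}{K+j}\mathsf U_{j^2}.
\]
Then $\Lambda$ gives weight $1$ to the empty set and has total variation at most $2K+1$. If a function of a subset $A$ depends on the membership of at most $k$ indices, then its mean under $\mathsf U_a$ is a polynomial in $a$ of degree at most $k$. A finite difference of order $2K$ annihilates polynomials in $j$ of degree $2k$. So $\Lambda$ annihilates all such functions.

Next we pass from $-G_i$ to $G_i$ in small local steps. Let $\ell=k^{-4}$. Choose at most $1/\ell$ consecutive hat functions $h_j$ of mesh size $\ell$ which sum to one on the support of $G_i$. Starting from $Z_0=-G_i$, add the functions $2\ell^2G_ih_j$ one at a time, and repeat this sweep $\ell^{-2}$ times. This produces $Z_0,\dots,Z_R$ with $Z_R=G_i$ and $R\le\ell^{-3}$. Each difference $Z_l-Z_{l-1}$ is supported in an interval $I_l=[y_l-\ell,y_l+\ell]$. Each $Z_l$ differs from some $aG_i$, $|a|\le1$, by a function of size at most $\ell^2$ and slope at most $\ell$.

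Divide $[y_l+\ell,y_l+2\ell]$ into $N$ equal parts. On the $j$-th part place a tent of slope $\frac12$ and height $\ell/(4N)$, and add its mirror image about $y_l$. For $A\subset\{1,\dots,N\}$, let $T_{l,A}$ be the sum of these pairs of tents over $j\in A$. We define
\[
\Gamma_i=\sum_{l=1}^R\sum_A\Lambda(A)\big(\delta_{Z_l-T_{l,A}}-\delta_{Z_{l-1}-T_{l,A}}\big).
\]
The bounds on total variation, slope and support follow from the construction. The derivative of $T_{l,A}$ at $k$ points depends on the membership of at most $k$ indices, which proves (1).

For (2), let $w$ be $w^{b,i}+Z_l$ or $w^{b,i}+Z_{l-1}$, let $t\ge t_0$, and fix $x$. Since $1/t_0\le Ck$, the function $V(y)=w(y)+(x-y)^2/(2t)$ is within $Ck\ell^2$ of an affine function on $[y_l-2\ell,y_l+2\ell]$. Suppose $A\ne\emptyset$, and let $y_\pm$ be the tips of one pair of tents in $T_{l,A}$. For $y\in I_l$ and large $k$,
\[
V(y)\ge\min_\pm V(y_\pm)-Ck\ell^2>\min_\pm V(y_\pm)-\frac\ell{4N}=\min_\pm(V-T_{l,A})(y_\pm).
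\]
So $V-T_{l,A}$ does not attain its minimum in $I_l$. Outside $I_l$ the two choices of $w$ agree. Therefore they give the same solution at time $t$, and all terms with $A\neq\emptyset$ cancel. The terms with $A=\emptyset$ form a telescoping sum.
\end{proof}

\subsection{Construction of the Spurious Solution}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\E$ denote the mean over uniformly distributed $b$. Put $\varphi=(30\log k/k)^{1/2}$ and $g(b)=\cos(\varphi\Sigma)-\cos^M\varphi$. The martingale decomposition of $g$ is
\[
g=\sum_{i\le M}b_ig_i,\qquad g_i=-\sin\varphi\,\cos^{M-i}\varphi\,\sin\big(\varphi(b_1+\dots+b_{i-1})\big).
\]
Averaging $g_i$ over one of its bits produces another factor $\cos\varphi$. Hence, for every set $J$ of at most $2k$ indices,
\begin{equation}\label{eq:small}
\big|\E[g_i\mid b_j,\ j\in J]\big|\le\cos^{M-1-2k}\varphi\le\exp(-k\varphi^2/2)=k^{-15}.
\end{equation}
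We define the measures
\[
\pi_0=2\,\E\,\delta_{w^b}+\frac{k^{-15}}2\sum_i\E\int\delta_{w^{b,i}+\zeta}\dd|\Gamma_i|(\zeta),\qquad
\pi_1=\frac12\sum_i\E\Big[g_i\int\delta_{w^{b,i}+\zeta}\dd\Gamma_i(\zeta)\Big].
\]
For large $k$ the mass $a_0$ of $\pi_0$ lies in $[2,3]$, and $\pi_1$ has mass zero. Let $\bar\mu=\pi_0/a_0$. Let $\nu_{t,x}$ be the image of $(\pi_0+\pi_1)/a_0$ under $w\mapsto((S_tw)'(x_l))_{l\le k}$. This is a finite linear combination of marginals of single solutions. So it is symmetric, consistent, weakly continuous in time and diagonally continuous. By Lemma \ref{lem:gadget}(1), $\nu_0=\nu_0^*$.

We show that $\nu$ is locally exact. This implies that it is nonnegative and satisfies \eqref{eq:M} and \eqref{eq:E}. For $t\ge t_0$, Lemma \ref{lem:gadget}(2) allows us to replace $\pi_1$ by $\E[g\,\delta_{w^b}]$ without changing $\nu$. The sum of this measure and $\pi_0$ is nonnegative, because $|g|\le2$.

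For $t<2t_0$, let $x$ range over a cube of side $d/2$. By finite speed of propagation, the values of a solution at $x_1,\dots,x_k$ depend only on $w'$ in $k$ fixed intervals of length $d$. For fixed $i$ and $\zeta$, they therefore depend only on the bits in a fixed set $J$ with $|J|\le2k$. On this cube we may thus replace $g_i$ in $\pi_1$ by its conditional mean given these bits. By \eqref{eq:small}, the sum of the resulting measure and $\pi_0$ is again nonnegative. This proves local exactness.

It remains to compute the error. Since $g$ is even and has mean zero, \eqref{eq:obs} gives
\[
\Err_1(T)\ge\frac1{a_0}\big|\E[g\,S_Tw^b(0)]\big|=\frac{\big|\E[g\,|\Sigma|]\big|}{2000\,a_0M}.
\]
We use Fej\'er's formula $|\Sigma|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos(a\Sigma)}{1-\cos a}\dd a$ and the identity
\[
\E[g\cos(a\Sigma)]=\tfrac12\cos^M(a+\varphi)+\tfrac12\cos^M(a-\varphi)-(\cos a\cos\varphi)^M .
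\]
The right side is nonnegative by convexity, since $M$ is even. For $|a-\varphi|\le M^{-1/2}$ and large $k$ it is at least $\frac18$, and $1-\cos a\le2\varphi^2$. Hence $-\E[g|\Sigma|]\ge cM^{-1/2}\varphi^{-2}$, and
\[
\Err_1(T)\ge cM^{-3/2}\varphi^{-2}\ge\frac c{\sqrt k\log k}.\qedhere
\]
\end{proof}

\section{Extension to Systems}\label{sec:systems}

Let \eqref{eq:claw} now be a smooth, strictly hyperbolic system near $0\in\R^N$. We assume that each field is genuinely nonlinear or linearly degenerate, and that $(\eta,q)$ is a smooth entropy pair with $\nabla^2\eta>0$, normalized as before. We use the following theorem of Bressan and Guerra \cite{BG}. There is $\delta_0\in(0,1]$ such that the $L^1$-Lipschitz semigroup $S_t$ is defined for all integrable data with total variation at most $\delta_0$, and every weak solution $u\in C([0,T];L^1)$ with ${\rm TV}\,u(t)\le\delta_0$ and $\eta(u)_t+q(u)_x\le0$ equals $S_tu(0)$.

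Let $\K$ be the set of functions which vanish outside $D$ and have total variation at most $\delta_0$. It is compact in $L^1$. Initial laws are now required to satisfy $S_tu_0\in\K$ for $t\le T$, almost surely. Definition \ref{def:sol} carries over, with $U$ the closed ball of radius $\delta_0$, with tensor products in \eqref{eq:M}, and with $P_\sigma=\prod_i(1+\sigma_i\cdot\xi_i)$, where each $\sigma_i$ is a signed coordinate vector. We say that $\nu$ has \emph{small variation} if, for every $t$ and almost all $x_1<\dots<x_k$,
\[
|\xi_1|+\sum_{i<k}|\xi_{i+1}-\xi_i|+|\xi_k|\le\delta_0\qquad\nu_{t,x}\text{-almost surely}.
\]
This is a convex constraint, and $\nu^*$ satisfies it. Some restriction is to be expected, since bounded entropy solutions of one-dimensional systems need not be unique \cite{Kru}.

\begin{theorem}\label{thm:systems}
For such a system and each $m$ there is a sequence $\epsilon_k\to0$ with the following property. For every initial law and every solution of order $k$ with small variation and $\nu_0=\nu_0^*$, we have $\sup_{t\le T}\Was_m(t)\le\epsilon_k$.
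\end{theorem}

\begin{proof}
Take any sequence of initial laws $\bar\mu_k$ and corresponding solutions of orders $k\to\infty$. It suffices to show that the errors tend to zero along a subsequence.

\emph{Step 1: a limit ensemble.} Sample $n=\lfloor k/2\rfloor$ points. For $y\in D$, let $\tilde u(y)$ be the value at the nearest sample point to the left of $y$, or zero if there is none. Then $\tilde u\in\K$; let $\mu^k_t$ be its law. A further uniform point is exchangeable with the sample points. Hence
\[
\int_D\E_t|\tilde u(y)-u(y)|\dd y\le\delta_0/(n+1).
\]
So for fixed $j$, the $j$-point marginals of $\mu_t^k$ and $\nu_t$ differ by $O(1/k)$ in the distance defining $\Was_j$.

Polynomials in the functionals $\int\phi\cdot u\dd x$ with smooth $\phi$ are dense in $C(\K)$. By \eqref{eq:M}, their means under $\nu_t$ are Lipschitz in $t$, uniformly in $k$. Along a subsequence we therefore have $\mu_t^k\to\mu_t$ weakly, uniformly in $t$, and $\bar\mu_k\to\mu_0$. The marginals of $\mu_t$ satisfy \eqref{eq:M} and \eqref{eq:E} at every order.

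\emph{Step 2: individual solutions.} We use the superposition principle \cite[Theorem 7.1]{AT}. It states that a weakly continuous probability solution of a continuity equation in $\R^\infty$, with a Borel vector field whose components are integrable, is the family of time marginals of a measure on integral curves. We apply it with the coordinates $\int\phi_j\cdot u\dd x$ and the field $\int\phi_j'\cdot f(u)\dd x$, where $(\phi_j)$ is a sequence of smooth functions dense in $C^1(D)$. The continuity equation holds by \eqref{eq:M} and polynomial approximation. We obtain a random weak solution $u\in C([0,T];\K)$ such that $u(t)$ has law $\mu_t$.

\emph{Step 3: the entropy inequality.} Each such $u$ is Lipschitz in time with values in $L^1$ and has bounded variation in $(t,x)$. By the chain rule and the slicing theorem for $BV$ functions \cite{AFP}, for smooth $\phi\ge0$ and almost all $t$,
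\[
\frac{\rm d}{{\rm d}t}\int\phi\,\eta(u)\dd x-\int\phi'q(u)\dd x=\Pi_\phi(u(t)),\qquad
\Pi_\phi(w)=\sum_{\text{jumps of }w}\phi\,\Big([q]-\frac{[f]\cdot[w]}{|[w]|^2}[\eta]\Big).
\]
Here the speed of each jump has been computed from the Rankine--Hugoniot condition. The entropy production is thus a bounded Borel function of the present state alone. By the product rule, \eqref{eq:E} says that
\begin{equation}\label{eq:cond}
\int_0^T\chi(t)\int_\K P(w)\,\Pi_\phi(w)\dd\mu_t(w)\dd t\le0
\end{equation}
for all smooth $\chi\ge0$ with compact support and all
\[
P(w)=\sum_\sigma\int\gamma_\sigma(x)\prod_{i\le j}(1+\sigma_i\cdot w(x_i))\dd x,\qquad0\le\gamma_\sigma\in C_c^\infty(\R^j),\quad j\ge1 .
\]
By approximation, $0\le\gamma_\sigma\in L^1$ is allowed as well.

These $P$ are dense among the nonnegative functions $F\in C(\K)$. To see this, regard $F$ as a function of the primitive, and extend it to a bounded, nonnegative, continuous function on $L^2(D;\R^N)$. Draw $j$ independent pairs $(x_i,\sigma_i)$ with $x_i\in D$ and density $(1+\sigma\cdot w(x))/(2N)$. The mean of $F(\frac Nj\sum_i\sigma_i1_{[x_i,1]})$ is of the form $P(w)$. By the law of large numbers in $L^2$ it tends to $F(w)$, uniformly on $\K$.

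Hence \eqref{eq:cond} gives $\Pi_\phi\le0$ almost everywhere with respect to $\dd\mu_t\dd t$. Using a countable dense set of $\phi$, we see that almost every $u$ satisfies the entropy inequality. By \cite{BG}, $u(t)=S_tu(0)$, so $\mu_t=(S_t)_\#\mu_0$. Since $S_t$ is Lipschitz, $(S_t)_\#\bar\mu_k$ has the same limit as $\mu_t^k$, uniformly in $t$. On the compact set $\K$, weak convergence implies Wasserstein convergence for the $L^1$ distance. This gives $\sup_t\Was_m(t)\to0$.
\end{proof}

\section{Discussion}

For convex scalar laws in one dimension, the correlation hierarchy can be truncated without a closure model. One entropy is enough, the loss is convex in the unknown marginal, and it bounds the error with constants independent of the number of points. For the Burgers equation, Theorems \ref{thm:upper} and \ref{thm:lower} place the worst case error of the mean in $W^{-1,\infty}$ between $c/(\sqrt k\log k)$ and $C\sqrt{\log k/k}$. Up to logarithms, accuracy $\varepsilon$ for all bounded, compactly supported data therefore requires $\varepsilon^{-2}$ points, and this number suffices. The single entropy proposed in \cite{CG} already achieves the best exponent available to any set of local constraints satisfied by all true ensembles.

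Several questions remain open. We have not determined the power of the logarithm, and we do not claim that the exponent $1/10$ for the marginals is sharp. The data in the lower bound oscillate rapidly, so more regular data may allow a better rate. For systems we have no rate. Finally, our estimates certify a given candidate. They say nothing about the size of a network that makes the loss small, or about the cost of training it.

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{AT} L. Ambrosio and D. Trevisan, Well-posedness of Lagrangian flows and continuity equations in metric measure spaces, \emph{Anal. PDE} 7 (2014).
\bibitem{BG} A. Bressan and G. Guerra, Unique solutions to hyperbolic conservation laws with a strictly convex entropy, \emph{J. Differential Equations} 387 (2024).
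\bibitem{Cag} C. Caginalp, Hierarchies of $N$-point functions for nonlinear conservation laws with random initial data, arXiv:1708.02490.
\bibitem{CLL} J. Cao, B. Li and H. Li, A neural network method for scalar conservation laws with convergence rates for shock waves, arXiv:2604.27458.
\bibitem{CG} A. Chaumet and J. Giesselmann, Improving weak PINNs for hyperbolic conservation laws: dual norm computation, boundary conditions and systems, arXiv:2211.12393.
\bibitem{Daf} C. M. Dafermos, \emph{Hyperbolic Conservation Laws in Continuum Physics}, 4th ed., Springer, 2016.
\bibitem{DOW} C. De Lellis, F. Otto and M. Westdickenberg, Minimal entropy conditions for Burgers equation, \emph{Quart. Appl. Math.} 62 (2004).
\bibitem{DMM} T. De Ryck, S. Mishra and R. Molinaro, wPINNs: Weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws, \emph{SIAM J. Numer. Anal.} 62 (2024).
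\bibitem{DF} P. Diaconis and D. Freedman, Finite exchangeable sequences, \emph{Ann. Probab.} 8 (1980).
\bibitem{EV} W. E and E. Vanden Eijnden, Statistical theory for the stochastic Burgers equation in the inviscid limit, \emph{Comm. Pure Appl. Math.} 53 (2000).
\bibitem{FLM} U. S. Fjordholm, S. Lanthaler and S. Mishra, Statistical solutions of hyperbolic conservation laws: foundations, \emph{Arch. Ration. Mech. Anal.} 226 (2017).
\bibitem{FLMW} U. S. Fjordholm, K. Lye, S. Mishra and F. Weber, Statistical solutions of hyperbolic systems of conservation laws: numerical approximation, \emph{Math. Models Methods Appl. Sci.} 30 (2020).
\bibitem{GP} F. Golse and B. Perthame, Optimal regularizing effect for scalar conservation laws, \emph{Rev. Mat. Iberoam.} 29 (2013).
\bibitem{KR} D. C. Kaspar and F. Rezakhanlou, Scalar conservation laws with monotone pure-jump Markov initial conditions, \emph{Probab. Theory Related Fields} 165 (2016).
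\bibitem{Kru} S. G. Krupa, The computational ansatz for convex integration of hyperbolic systems and a resolution of the Strong Trace Conjecture, arXiv:2609.09353.
\bibitem{LO} X. Lamy and F. Otto, On the regularity of weak solutions to Burgers' equation with finite entropy production, \emph{Calc. Var. Partial Differential Equations} 57 (2018).
\bibitem{Lax} P. D. Lax, Hyperbolic systems of conservation laws II, \emph{Comm. Pure Appl. Math.} 10 (1957).
\bibitem{Lun} T. S. Lundgren, Distribution functions in the statistical theory of turbulence, \emph{Phys. Fluids} 10 (1967).
\bibitem{MWHL} S. Marx, T. Weisser, D. Henrion and J. B. Lasserre, A moment approach for entropy solutions to nonlinear hyperbolic PDEs, \emph{Math. Control Relat. Fields} 10 (2020).
\bibitem{MS} G. Menon and R. Srinivasan, Kinetic theory and Lax equations for shock clustering and Burgers turbulence, \emph{J. Stat. Phys.} 140 (2010).
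\bibitem{NS} N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, \emph{Comput. Complexity} 4 (1994).
\bibitem{Pan} E. Yu. Panov, Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy, \emph{Math. Notes} 55 (1994).
\bibitem{Spa} R. \v Spalek, A dual polynomial for OR, arXiv:0803.4516.
\bibitem{Tar} L. Tartar, Compensated compactness and applications to partial differential equations, in \emph{Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV}, Pitman, 1979.
\bibitem{VF} M. I. Vishik and A. V. Fursikov, \emph{Mathematical Problems of Statistical Hydromechanics}, Kluwer, 1988.
\end{thebibliography}

\appendix
\section{Information Contained in the Initial Marginal}\label{apx}

We return to the scalar setting and show that two genuine ensembles cannot produce the error found in Theorem \ref{thm:lower}.

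\begin{proposition}\label{prop:static}
Let $\bar\mu$ and $\bar\mu'$ be initial laws with the same $k$-point marginal, and let $\nu$ be the exact marginal for $\bar\mu'$. Then $\sup_{t\le T}\Err_m(t)\le C(\log k)^3/k$.
\end{proposition}

\begin{proof}
We may assume that $k$ is large. By \eqref{eq:HL}, $F=\prod_jW(t,z_j)$ is an $m$-Lipschitz function of $W(0,\cdot)|_D$ in the supremum norm. Extend it to all bounded functions on $D$ with the same Lipschitz constant and with $|F|\le1$. It suffices to approximate $F$ by a polynomial of degree $k$ in the integrals of $u_0$ over intervals, since such a polynomial has the same mean under both laws.

Let $P=\lceil\log_2k\rceil$, and let $J$ be maximal with $P(J+1)2^J\le k$. For each dyadic interval $I\subset D$ of length at least $2^{-J}$, put $N_I=2^J|I|$ and write $\int_Iu_0\dd x=|I|\cos\phi_I$. Let $\zeta_I\in(-\pi,\pi)$ be independent, with densities proportional to the Jackson kernels $(\sin(N_I\zeta/2)/\sin(\zeta/2))^{2P}$. These are even trigonometric polynomials. So the law of $a_I=|I|\cos(\phi_I+\zeta_I)$ depends on $\int_Iu_0\dd x$ as a polynomial of degree at most $PN_I$. Moreover $\sum_IPN_I=P(J+1)2^J\le k$.

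The quotient of sines is at least $2N_I/\pi$ for $|\zeta|\le\pi/N_I$, and at most $\pi N_I/10$ in modulus for $|\zeta|\ge10/N_I$. Hence $|\zeta_I|>10/N_I$ has probability at most $N_I4^{-P}$. With probability at least $1-1/k$, all $a_I$ are therefore within $10\cdot2^{-J}$ of the true integrals.

Define $\widetilde W(y)$ by summing the $a_I$ over the binary decomposition of $[0,2^{-J}\lfloor2^Jy\rfloor]$. On the above event, $\|\widetilde W-W(0,\cdot)\|_\infty\le CJ2^{-J}\le C(\log k)^3/k$. The mean of $F(\widetilde W)$ is the required polynomial.
\end{proof}

\end{document}
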